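# The cost of the stopping test in successive upper approximation methods for convex generalized fractional programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** The successive upper approximation method of Boufi, Fadil and Roubi stops at a feasible point where an optimality function is at most $\varepsilon$. We ask how many evaluations of the data and their gradients this test requires, and whether the number must grow with the denominators, as it does for their method. We assume that the parametric and constraint functions are convex with $L$-Lipschitz gradients for parameters in a known interval containing the optimal value, that the denominators are nonnegative on the underlying convex set, and that a feasible point within distance $R$ of a solution is given. Let $K=(LR^2/\varepsilon)^{1/4}\ge1$. We give a deterministic method that passes the test with $O(K\sqrt{\log 2K})$ evaluations. The constant is absolute, and no constraint qualification is needed. If there are no functional constraints and the denominators lie between known positive bounds of ratio $\chi$, then $O(K\log 2\chi)$ evaluations suffice. In high dimension, every deterministic method needs $\Omega(K)$. Auxiliary problems built from data already evaluated are solved exactly and are not counted.

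**Mathematics Subject Classification.** 90C32, 90C25, 90C60.

**Keywords.** Fractional programming, method of centers, optimality function, oracle complexity.

## 1. Introduction

A generalized fractional program (GFP) consists in minimizing the largest of finitely many ratios under constraints. The parametric approach [6, 8] replaces each ratio $f_i/g_i$ by a difference $f_i-\mu g_i$, and the method of centers [17] gathers these differences and the constraints in one maximum. Boufi, Fadil and Roubi [5] minimize successive upper approximations of this maximum. For smooth data they prove convergence in the convex case, and in their experiments they stop when the minimum of a quadratic upper model is close to zero. Up to sign, this minimum is an optimality function $\theta$ of the type used by Pironneau and Polak [16]. It adds a squared gradient residual to a complementarity residual.

The convergence analysis of [5] involves an upper bound $\Delta$ on the denominators. We will see that the number of iterations can indeed be proportional to $\Delta$, even with one variable. This leads to our question: *what does it cost to find a feasible point with $\theta\le\varepsilon$, and does the cost have to depend on the denominators?*

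For a single smooth convex function, the test asks for a small gradient. Regularization achieves this in $O(K\log 2K)$ evaluations [15], where $K=(LR^2/\varepsilon)^{1/4}$, and the logarithm can be removed [9, 11].

For ordinary convex programs, the accelerated methods of [7, 14, 20] control the objective gap and the infeasibility, as does the root-finding framework of [2]. The feasible method of [4] reaches an objective gap $\varepsilon$ in $O(1/\varepsilon)$ gradient evaluations. Approximate KKT points are obtained by regularization in [19], with bounds that involve the multipliers. For fractional programs, Wang, Chen and Xia [18] determine the optimal number of exact parametric subproblems for one ratio with a bounded denominator. We know of no accelerated bound for the test of [5]. One could regularize and bisect on $\mu$, but each bisection step would need an accurate minimization, and the number of steps would grow with $\Delta$ and with the initial interval.

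Under the convexity hypotheses of Assumption 1 below, we prove the bound $O(K\sqrt{\log 2K})$ (Theorem 1). It does not depend on the denominators, the parameter interval, the dimension, the number of ratios and constraints, or any Slater constant. The point returned is exactly feasible. Without functional constraints and with denominators of bounded ratio, we obtain $O(K)$ (Theorem 2), which is optimal.

The main difficulty is that the point must have a small gradient residual while the parametric function takes a value very close to zero there. The regularizations that reduce the first quantity disturb the second. We therefore maintain two nearly stationary points with values of opposite signs, and join them by a family of strongly convex problems. A constant number of problems from this family yields a closer pair, and the costs of successive pairs decrease geometrically.

Several ingredients come from earlier work. Lemma 2 is the accelerated scheme of [3]. Lemma 5 adapts recursive regularization [1, 11]. For a fixed parameter, the step in Lemma 3 is a variant of the accelerated level step of [10]. Running a method at an unknown parameter is the idea of Megiddo's parametric search [12].

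Section 2 fixes the setting and Section 3 gives lower estimates. Section 4 develops an auxiliary search over the parameter. Section 5 constructs and refines the pairs of points. Section 6 contains the algorithm and the main theorems, and Section 7 concludes.

## 2. Preliminaries

Let $C\subset\mathbb R^n$ be closed and convex, and let $f_i,g_i$ ($i\in I$) and $h_j$ ($j\in J$) be finitely many continuously differentiable functions. We consider
$$\bar\lambda=\min_{x\in X}\ \lambda(x):=\max_{i\in I}\frac{f_i(x)}{g_i(x)},\qquad X=\{x\in C\mid h_j(x)\le0,\ j\in J\},\tag{P}$$
where $g_i>0$ on $X$. The parametric function is
$$F(x,\mu)=\max_{i,j}\{f_i(x)-\mu g_i(x),\ h_j(x)\}.$$

**Assumption 1.** *We are given $x^0\in X$, numbers $L,R>0$ and a number $\mu_-\le\bar\lambda$. With $\Lambda=[\mu_-,\lambda(x^0)]$, the following hold.*

1. *For each $\mu\in\Lambda$, the functions $f_i-\mu g_i$ and $h_j$ are convex on $C$ and have $L$-Lipschitz gradients there.*
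2. *Each $g_i$ is nonnegative on $C$.*
3. *Problem (P) has a solution $\bar x$ with $\|\bar x-x^0\|\le R$.*

For smooth data with nonnegative convex numerators and positive concave denominators, one may take $\mu_-=0$. Item 1 is Assumption 4 of [5], imposed on $\Lambda$ instead of $[\bar\lambda,\infty)$.

The function $F(x,\cdot)$ is nonincreasing for $x\in C$. If $\mu\le\bar\lambda$, then $F(\cdot,\mu)\ge0$ on $C$. For $x\in C$, the inequality $F(x,\mu)\le0$ means that $x\in X$ and $\lambda(x)\le\mu$.

A *call* at $y\in C$ returns the values and gradients of all $f_i,g_i,h_j$ at $y$. We count only calls, and solve exactly any auxiliary problem that involves only $C$ and the answers received. All constants in $O(\cdot)$ are absolute.

Let $\ell_y(x,\mu)$ be obtained from $F(x,\mu)$ by linearizing every function at $y$. One call determines $\ell_y$ for all $\mu$ at once, and
$$\ell_y(x,\mu)\le F(x,\mu)\le \ell_y(x,\mu)+\tfrac L2\|x-y\|^2\qquad(x,y\in C,\ \mu\in\Lambda).\tag{1}$$
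For $y\in X$ and $\alpha>0$, put
$$\theta_\alpha(y)=-\min_{x\in C}\Big\{\ell_y(x,\lambda(y))+\tfrac\alpha2\|x-y\|^2\Big\},\qquad \theta=\theta_L .$$
The stopping test of [5, Sect. 7] for Algorithms 2 and 3 of that paper is $\theta_\alpha(y)\le\varepsilon$, where $\alpha$ is their Lipschitz constant at $y$. The choice of $\alpha$ changes the test only by a factor, since
$$\theta_{\alpha'}\le\theta_\alpha\le(\alpha'/\alpha)\,\theta_{\alpha'}\qquad(\alpha\le\alpha').\tag{2}$$
For the second inequality, shorten the optimal step by the factor $\alpha/\alpha'$, and use convexity together with $\ell_y(y,\lambda(y))=0$.

**Lemma 1.** *Let $y\in X$ with $\lambda(y)\in\Lambda$. If $F(z,\lambda(y))\ge-\delta-P\|z-y\|$ for all $z\in C$, then $\theta(y)\le2\delta+P^2/L$.*

*Proof.* By (1),
$$\ell_y(z,\lambda(y))+L\|z-y\|^2\ge-\delta-P\|z-y\|+\tfrac L2\|z-y\|^2\ge-\delta-\frac{P^2}{2L}.$$
This bounds $\theta_{2L}(y)$, and (2) gives the result. □

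**Lemma 2.** *Let $\varphi$ be a finite maximum of convex functions with $L'$-Lipschitz gradients on a closed convex set, with a minimizer $x^*$ on that set. From a point $x_0$ of the set, $k\ge1$ evaluations give $x_k$ with $\varphi(x_k)-\varphi(x^*)\le2L'\|x_0-x^*\|^2/(k+1)^2$.*

*Proof.* Put $z_0=x_0$, $\tau_k=2/(k+2)$ and $y_k=(1-\tau_k)x_k+\tau_kz_k$. Let $z_{k+1}$ minimize, over the set, the maximum of the linearizations at $y_k$ plus $\frac{L'\tau_k}2\|\cdot-z_k\|^2$. Let $x_{k+1}=(1-\tau_k)x_k+\tau_kz_{k+1}$. With $d_k=\varphi(x_k)-\varphi(x^*)$, the analogue of (1) and strong convexity of the subproblem give
$$d_{k+1}\le(1-\tau_k)d_k+\tfrac{L'\tau_k^2}{2}\big(\|z_k-x^*\|^2-\|z_{k+1}-x^*\|^2\big).$$
Divide by $\tau_k^2$ and sum, using $\tau_0=1$ and $(1-\tau_k)/\tau_k^2\le1/\tau_{k-1}^2$. □

## 3. Two lower estimates

We first show that the method of [5] has no bound in terms of $L$, $R$ and $\varepsilon$ alone.

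**Proposition 1.** *Let $C=\mathbb R$, $f(x)=\Delta x$, $g(x)=\Delta\ge2$, $h(x)=-x$ and $x^0=1$, so that Assumption 1 holds with $L=R=1$ and $\mu_-=0$. Algorithm 2 of [5], with Lipschitz constant $1$, needs at least $\Delta\ln(1/(2\varepsilon))$ iterations to pass its stopping test.*

*Proof.* At $y\in(0,1]$, that algorithm minimizes $\max\{\Delta(x-y),-x\}+\frac\alpha2(x-y)^2$ with $\alpha=1+y$. This function decreases to the left of $\tilde x=\Delta y/(1+\Delta)$ and increases to the right of $y$. Hence $e^{-k/\Delta}\le x^k\le1$. Its value at $\tilde x$ shows that $\theta_\alpha(y)\ge 2y/3-y/9\ge y/2$. □

The next estimate is a direct consequence of classical theory.

**Proposition 2.** *In sufficiently high dimension, a deterministic method that always returns $y\in X$ with $\theta(y)\le\varepsilon$ under Assumption 1 needs $\Omega((LR^2/\varepsilon)^{1/4})$ calls. This holds already for one ratio, $g\equiv1$ and $J=\emptyset$.*

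*Proof.* We use the following result [13]. There is an absolute $c>0$ such that, for every deterministic first-order method making $T$ calls in sufficiently high dimension, some convex quadratic $f$ with $L$-Lipschitz gradient and a minimizer $\bar x\in B(x^0,R)$ satisfies $G:=f(y)-f(\bar x)\ge cLR^2/T^2$ at the output $y$.

Take $C=B(x^0,R)$ and $\mu_-=f(x^0)-LR^2/2$. For $y\in C$ we have $G\le2LR^2$. The point $y+s(\bar x-y)$ with $s=G/(4LR^2)$ gives $\theta(y)\ge sG-2Ls^2R^2=G^2/(8LR^2)$. Thus $\theta(y)\ge c^2LR^2/(8T^4)$. □

## 4. An auxiliary search over the parameter

In this section $D$ is a compact convex set, $o\in D$, and $D\subset B(o,d)$ with $d>0$. The function $\Psi(x,t)$, defined on $D\times[t_-,t_+]$, is a finite maximum of functions that are convex in $x$ with $L'$-Lipschitz gradients. These functions and their gradients are continuous in $(x,t)$, and one call at $y$ gives them at $y$ for every $t$. We suppose that $\Psi(x,\cdot)$ is nonincreasing and put $w(t)=\min_D\Psi(\cdot,t)$.

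A *search at level $c$ with tolerance $\delta$* is the task of finding $\hat x\in D$ and $\hat t$ such that
$$\big[\Psi(\hat x,\hat t)\le c+\delta\ \text{ or }\ \hat t=t_+\big]\quad\text{and}\quad\big[w(\hat t)\ge c\ \text{ or }\ \hat t=t_-\big].\tag{3}$$
We put $N=\lceil d\sqrt{2L'/\delta}\,\rceil$.

**Proposition 3.** *A search can be done with $O(N\sqrt{\log2N})$ calls. If $\Psi(x,\cdot)$ is $\Gamma$-Lipschitz for all $x\in D$, with $\Gamma$ known, it can also be done with $O(N\log(2+\Gamma(t_+-t_-)/\delta))$ calls.*

We may assume $c=0$. The first assertion needs two lemmas.

### 4.1. Records and moves

Let $\nu=d^2/N$ and $S(t)=\{x\in D\mid\Psi(x,t)<0\}$. We store two kinds of information.

- An *upper record of rank $a$ at $t$* is a point $x\in D$ with $\Psi(x,t)\le2L'\nu/a$.
- A *lower record of rank $b$ at $t$* is a point $z\in D$ with $\|z-o\|^2\ge b\nu$ and $\langle z-o,x-z\rangle\ge0$ for all $x\in S(t)$. The knowledge that $S(t)=\emptyset$ is a lower record of rank $\infty$.

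An upper record remains valid at larger parameters, and a lower record at smaller ones. Let $\mathcal A(a)$, respectively $\mathcal B(b)$, be the set of parameters covered in this way by the stored upper records of rank at least $a$, respectively lower records of rank at least $b$. Each is empty or a closed interval, containing $t_+$ in the first case and $t_-$ in the second. The point $o$ is a record of rank $0$ of both kinds at every parameter. Define
$$\mathcal G=\{(a,b)\in\mathbb R_+^2\mid\mathcal A(a)\cup\mathcal B(b)=[t_-,t_+]\}.$$
This set contains both axes, is closed under decreasing either coordinate, and only grows as records are added.

It suffices to reach $(N,N)\in\mathcal G$. Indeed, on $\mathcal A(N)$ we know a point with $\Psi\le\delta$. For $t\in\mathcal B(N)$, every point of $S(t)$ is at distance at least $d$ from $o$. A nonempty $S(t)$ would contain points closer to $o$, by continuity, so $w(t)\ge0$. If both intervals are nonempty, they meet, and a common point satisfies (3). Otherwise $t_-$ or $t_+$ does.

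**Lemma 3.** *Given $(a,b)\in\mathcal G$ and $s>0$, there is an operation, called a move of size $s$, that uses at most one call and has the following properties.*

1. *Afterwards, $(a+s,b)$ or $(a,b+1/s)$ belongs to $\mathcal G$.*
2. *If both belonged to $\mathcal G$ before, then $(a+s,b+1/s)$ belongs to $\mathcal G$ afterwards.*

*Proof.* If $\mathcal A(a)$ or $\mathcal B(b)$ is empty, the other is the whole interval, and both assertions hold without any action. Otherwise write $\mathcal A(a)\cap\mathcal B(b)=[t_1,t_2]$. We will add records so that
$$[t_1,t_2]\subset\mathcal A(a+s)\cup\mathcal B(b+1/s).\tag{4}$$
Then $t_1$ lies in $\mathcal A(a+s)\cap\mathcal B(b)$ or in $\mathcal A(a)\cap\mathcal B(b+1/s)$, which gives item 1. Under the hypothesis of item 2, any parameter outside the right side of (4) would lie in $[t_1,t_2]$. This gives item 2.

Take an upper record $x$ at $t_1$ and a lower record $z$ at $t_2$, of ranks at least $a$ and $b$. If the latter has infinite rank, (4) already holds. Otherwise put
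$$\tau=1-\frac{a^2}{(a+s)^2}\le\frac{2s}{a+s},$$
and make a call at $y=(1-\tau)x+\tau z$. Let $\ell(\cdot,t)$ be the maximum of the linearizations at $y$, and put
$$Z=\{v\in D\mid\langle z-o,v-z\rangle\ge0\},\qquad m(t)=\min\{\ell(v,t)\mid v\in Z,\ \|v-z\|^2\le\nu/s\}.$$
The function $m$ is continuous. Let $t\in[t_1,t_2]$.

Suppose that $m(t)\le0$, with minimizer $v$. For $x^+=(1-\tau)x+\tau v$ we have
$$\Psi(x^+,t)\le(1-\tau)\Psi(x,t)+\frac{L'\tau^2\nu}{2s}\le\frac{2L'\nu a}{(a+s)^2}+\frac{2L'\nu s}{(a+s)^2}=\frac{2L'\nu}{a+s}.$$
So $x^+$ is an upper record of rank $a+s$ at $t$.

Suppose that $m(t)\ge0$. The convex set $W=\{v\in Z\mid\ell(v,t)<0\}$ contains $S(t)$, and each $v\in W$ satisfies
$$\|v-o\|^2\ge\|z-o\|^2+\|v-z\|^2\ge(b+1/s)\nu.$$
If $W$ is empty, we have a lower record of infinite rank at $t$. Otherwise the projection of $o$ on $\operatorname{cl}W$ is a lower record of rank $b+1/s$ at $t$.

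If $m(t_1)\le0$, store the upper record at $t_1$. If not, and $m(t_2)\ge0$, store the lower record at $t_2$. In the remaining case, store both records at a zero of $m$ in $(t_1,t_2)$. In every case (4) holds. □

### 4.2. Scheduling the moves

Fix $\omega\ge1$. A *race* from $\mathbf p\in\mathcal G$ towards a corner $\mathbf q\ge\mathbf p$ proceeds as follows. At the current point $\mathbf p+(\xi,\zeta)$, make a move of size $1/\omega$ if $\xi\le\zeta$, and of size $\omega$ otherwise. Advance to a point given by item 1 of Lemma 3, truncating its coordinates at those of $\mathbf q$. The race ends *on the right* when the first coordinate reaches that of $\mathbf q$, or *on the top* when the second does.

Each step adds $1/\omega$ to the smaller displacement or $\omega$ to the larger one. Suppose that $\mathbf q-\mathbf p\le(k,k)$, and let $m$ be the smaller of the two final displacements. A coordinate receives the short increment only while its displacement is at most $m$. The race therefore has at most
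$$2\omega m+2k/\omega+3\tag{5}$$
moves.

Call $(a,b)\le\mathbf q=(a_q,b_q)$ a *foothold* of $\mathbf q$ if $(a_q,b)$ and $(a,b_q)$ belong to $\mathcal G$. Put $c_0=10\omega$ and $c_j=c_{j-1}+64/\omega+112\cdot4^{-j}$.

**Lemma 4.** *Let $k=4^j$ and let $\mathbf p$ be a foothold of $\mathbf q=\mathbf p+(k,k)$. One can find a foothold $\mathbf p'\ge\mathbf p$ of $\mathbf q$ such that $\pi:=\min\{\|\mathbf p'-\mathbf p\|_1,k\}\ge k/4$, using at most $c_j\pi$ moves.*

*Proof.* For $j=0$, one move of size $1$ at $\mathbf p$ puts $\mathbf q$ in $\mathcal G$, and we take $\mathbf p'=\mathbf q$.

Let $j\ge1$ and $k'=k/4$. We repeat the following round as long as the current foothold $(a,b)$ of $\mathbf q$ is at $\ell_1$-distance less than $k'$ from $\mathbf p$.

The point $(a,b)$ is also a foothold of $(a+k',b+k')\le\mathbf q$. The induction hypothesis gives a foothold $(a',b')$ of this smaller corner and a number $\pi'\in[k'/4,k']$. Start race 1 from $(a',b+k')$ and race 2 from $(a+k',b')$, both towards $\mathbf q$. Alternate their moves, continuing one alone if the other has ended. Denote their displacements by $(\xi_i,\zeta_i)$, and stop at the first of the following events.

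- Race 1 ends on the right. The new foothold of $\mathbf q$ is $(a,\,b+k'+\zeta_1)$, and we put $m=\zeta_1$.
- Race 2 ends on the top. The new foothold is $(a+k'+\xi_2,\,b)$, and we put $m=\xi_2$.
- Race 1 has ended on the top and race 2 on the right. The new foothold is $(a'+\xi_1,\,b'+\zeta_2)$, and we put $m=\max\{\xi_1,\zeta_2\}$.

In each case $m\le k$, and the foothold advances by at least $\pi'+m$ in $\ell_1$-norm. By (5) and the alternation, the two races use at most $4\omega m+4k/\omega+7$ moves. Since $k\le16\pi'$, the round uses at most $c_j\pi'+4\omega m$ moves.

Let $\Pi\ge k/4$ be the total advance when the rounds stop. If $\Pi\le k$, the total cost is at most $c_j\Pi$. Otherwise, since the advance before the last round was less than $k/4$, we have $\sum\pi'\le k/2$ and $\sum m\le5k/4$. The cost is then at most $c_jk/2+5\omega k\le c_jk$. □

*Proof of Proposition 3.* Choose $j$ with $8N\le k=4^j<32N$, and let $\omega=\sqrt j$. The origin is a foothold of $(k,k)$. Lemma 4 gives a foothold with a coordinate at least $N$, so $(N,N)\in\mathcal G$. The number of moves is at most $c_jk\le32N(74\sqrt j+38)$.

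For the second assertion, Lemma 2 gives, for any $t$, a point $x_t$ with $\Psi(x_t,t)\le w(t)+\delta/2$ in $O(N)$ calls. Call $t$ low if $\Psi(x_t,t)\le\delta/2$. If $t$ is not low, then $w(t)>0$. If $t_-$ is low or $t_+$ is not, that endpoint solves (3). Otherwise bisect until $t<t'$ satisfy $t'-t\le\delta/(2\Gamma)$, with $t'$ low and $t$ not low. Then $(x_{t'},t)$ solves (3). □

## 5. Tangents and brackets for GFP

Assumption 1 is in force from now on. For a tolerance $e>0$, an *$e$-tangent* is a triple $(\mu,u,A)$, where $\mu\in\Lambda$, $u\in C$ and $A$ is an affine function such that
$$A\le F(\cdot,\mu)\ \text{ on }C,\qquad F(u,\mu)\le A(u)+e.$$
We call $\nabla A$ its slope. The next lemma computes very accurate tangents for the price of a rough minimization.

**Lemma 5.** *Let $\mu\in\Lambda$, let $L/\sigma\in\{1,4,16,\dots\}$, and let $Q$ be a quadratic function with Hessian $-\sigma\,\mathrm{Id}$. Let $z^*$ minimize $\varphi=F(\cdot,\mu)-Q$ on $C$, and let $\xi\in C$ satisfy $\|\xi-z^*\|\le d$. For $\rho>0$, one can compute with $O((1+d/\rho)\sqrt{L/\sigma})$ calls a $(\sigma^3\rho^2/L^2)$-tangent $(\mu,u,A)$ such that*
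$$\|u-z^*\|\le\rho,\qquad\|\nabla A-\nabla Q(z^*)\|\le\sigma\rho,\qquad\varphi(u)\le\varphi(\xi).$$

*Proof.* Write $L=4^q\sigma$, $\sigma_i=4^i\sigma$ and $\rho_i=8^{-i}\rho/15$. Put $y_{-1}=\xi$ and $Q_0=Q$. For $1\le i\le q$, put
$$Q_i=Q_{i-1}-\tfrac{\sigma_i-\sigma_{i-1}}2\|\cdot-y_{i-1}\|^2.$$
The function $\varphi_i=F(\cdot,\mu)-Q_i$ is $\sigma_i$-strongly convex, and its pieces have $2L$-Lipschitz gradients. Let $z_i$ be its minimizer on $C$. Starting from $y_{i-1}$, use Lemma 2 to find $y_i$ with
$$\varphi_i(y_i)\le\varphi_i(z_i)+\tfrac12\sigma_i\rho_i^2,\qquad\varphi_i(y_i)\le\varphi_i(y_{i-1}).$$
The second condition is met by keeping the better of the two points. The first gives $\|y_i-z_i\|\le\rho_i$.

For $i\ge1$, adding $\varphi_{i-1}(z_{i-1})\le\varphi_{i-1}(z_i)$ and $\varphi_i(z_i)\le\varphi_i(z_{i-1})$ yields
$$\|z_i-y_{i-1}\|\le\|z_{i-1}-y_{i-1}\|\le\rho_{i-1}.$$
Step $i\ge1$ therefore needs $O(\sqrt{L/\sigma_i})$ calls, and the total is as stated. Let $u=y_q$. Since $\varphi\le\varphi_q$ and $\varphi_i(y_{i-1})=\varphi_{i-1}(y_{i-1})$, we have $\varphi(u)\le\varphi(\xi)$.

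Let $v$ minimize the $L$-strongly convex function $\psi=\ell_u(\cdot,\mu)-Q_q$ on $C$, and put
$$A(z)=\ell_u(v,\mu)+\langle\nabla Q_q(v),z-v\rangle.$$
By optimality of $v$, we have $A\le\ell_u(\cdot,\mu)\le F(\cdot,\mu)$ on $C$. With $G=\psi(u)-\psi(v)$,
$$0\le F(u,\mu)-A(u)=G-\tfrac L2\|u-v\|^2.$$
By (1) and strong convexity of $\psi$, we have $\varphi_q((u+v)/2)\le\varphi_q(u)-G/2$. Hence $G\le L\rho_q^2\le\sigma^3\rho^2/L^2$ and $\|u-v\|\le\sqrt2\rho_q$.

Finally, $\|y_i-y_{i-1}\|\le\frac98\rho_{i-1}$ for $i\ge1$. Thus both $u$ and $v$ are within $2\rho_i$ of $y_i$ for $0\le i\le q$, and so within $3\rho_0$ of $z^*$. It follows that
$$\|\nabla A-\nabla Q(z^*)\|\le3\sigma\rho_0+\sum_{i\ge1}3\sigma_{i-1}\cdot2\rho_{i-1}=15\sigma\rho_0=\sigma\rho.\qquad\square$$

Fix a power of two $M\ge1$, and put
$$e=LR^2/M^6,\qquad\sigma_k=4^kL/M^2,\qquad r_k=32R\cdot8^{-k}.$$
For every $k$,
$$e=\sigma_k^3(r_k/32)^2/L^2.\tag{6}$$
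This identity allows one tolerance to serve at all scales.

A *$(\sigma,r)$-bracket* is a pair of $e$-tangents $(\mu_0,u_0,A_0)$ and $(\mu_1,u_1,A_1)$, with slopes $\gamma_0$ and $\gamma_1$, such that
$$\mu_0\le\mu_1,\qquad F(u_0,\mu_0)\ge0\ge F(u_1,\mu_1),$$
$$\|u_0-u_1\|\le r,\qquad\|\gamma_0-\gamma_1\|\le\sigma r,\qquad A_0(u_0)-A_1(u_0)\le\sigma r^2.$$
Nothing is required of $\mu_1-\mu_0$. This is why the denominators will not enter the estimates.

### 5.1. The first bracket

**Proposition 4.** *A $(\sigma_0,r_0)$-bracket with $\|\gamma_0\|\le4\sigma_0R$ can be computed with two searches having $N=O(M)$, and $O(M)$ further calls.*

*Proof.* Put $E=\sigma_0R^2$, $D=C\cap B(x^0,2R)$ and $w(\mu)=\min_DF(\cdot,\mu)$. We use the following facts about $\Lambda$: it contains $\bar\lambda$, and we know a point of $D$, namely $x^0$, at which $F\le0$ for the upper endpoint. Perform two searches for $\Psi=F$ with tolerance $E$. Whenever a search returns the upper endpoint, use this known point as $\hat x$.

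The search at level $E$ gives $\xi_0\in D$ and $\mu_0$ with $F(\xi_0,\mu_0)\le2E$. Either $\mu_0$ is the lower endpoint or $w(\mu_0)>0$. In both cases $\mu_0\le\bar\lambda$, so $F(\cdot,\mu_0)\ge0$ on $C$.

The search at level $-E$ gives $\xi_1\in D$ and $\mu_1$ with $F(\xi_1,\mu_1)\le0$, so $\mu_1\ge\bar\lambda$. Also $w(\mu_1)\ge-E$, because if $\mu_1$ is the lower endpoint then $\mu_1=\bar\lambda$. Since $F(\bar x,\mu_1)\le0$ and $C\cap B(\bar x,R)\subset D$, convexity gives
$$F(z,\mu_1)\ge-E\max\{1,\|z-\bar x\|/R\}\qquad(z\in C).\tag{7}$$

Let $z_i$ minimize $F(\cdot,\mu_i)+\frac{\sigma_0}2\|\cdot-\xi_i\|^2$ on $C$, and let $d_i=\|z_i-\xi_i\|/R$. Strong convexity gives $Ed_i^2\le F(\xi_i,\mu_i)-F(z_i,\mu_i)$. Thus $d_0^2\le2$ and, by (7), $d_1^2\le3+d_1$. In particular $d_i\le3$.

Apply Lemma 5 to these two functions, starting from $\xi_i$, with $\rho=R$. By (6) we obtain $e$-tangents with
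$$\|u_i-\xi_i\|\le4R,\qquad\|\gamma_i\|\le4\sigma_0R,\qquad F(u_i,\mu_i)\le F(\xi_i,\mu_i).$$
The sign conditions hold, $\|u_0-u_1\|\le12R$, and $\|\gamma_0-\gamma_1\|\le8\sigma_0R$. Moreover $A_0(u_0)\le2E$. Since $\|u_1-\bar x\|\le7R$, inequality (7) gives
$$A_1(u_0)\ge F(u_1,\mu_1)-e-48E\ge-56E.$$
As $\sigma_0r_0^2=1024E$, the pair is a bracket. □

### 5.2. Refining a bracket

**Proposition 5.** *Let $\sigma_k<L$. From a $(\sigma_k,r_k)$-bracket one can compute a $(\sigma_{k+1},r_{k+1})$-bracket whose slopes are within $10\sigma_kr_k$ of the old slope $\gamma_0$. This takes $O(1)$ searches having $N=O(2^{-k}M)$, and $O(2^{-k}M)$ further calls.*

*Proof.* Measure lengths in units of $r_k$ and values in units of $\sigma_kr_k^2$. Then $\sigma_k=r_k=1$ and $L=4^{-k}M^2$. With $\kappa=1/32$, identity (6) gives $e\le\kappa^2$.

*Step 1: a family joining the two tangents.* For $i=0,1$, put $Q_i(z)=A_i(z)-\frac12\|z-u_i\|^2$. The function $H=Q_0-Q_1$ is affine, and
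$$\|\nabla H\|\le2,\qquad H(u_0)\le3/2.$$
For $t\in[0,1]$, define
$$\mu_t=(1-t)\mu_0+t\mu_1,\qquad Q_t=Q_0-tH,\qquad\varphi_t=F(\cdot,\mu_t)-Q_t.$$
Let $z_t$ be the minimizer of the $1$-strongly convex function $\varphi_t$ on $C$.

Monotonicity of $F$ gives $\varphi_t(u_0)\le e+tH(u_0)$. It also gives $F(\cdot,\mu_t)\ge A_1$ on $C$. Hence, for $z\in C$ and $d=\|z-u_0\|$,
$$\varphi_t(z)\ge-1-d+\tfrac12d^2+tH(u_0)-2d.$$
Comparing these two bounds, we find that $z_t\in D:=C\cap B(u_0,7)$. On $D$ we have $H\le16$. Therefore $\Psi(z,t)=\varphi_t(z)-17t$ satisfies
$$\Psi(z,t)-\Psi(z,t')\ge t'-t\qquad(z\in D,\ t\le t').\tag{8}$$
Section 4 applies to $\Psi$ with $L'=2L$. Its value function is $w(t)=\varphi_t(z_t)-17t$. Since $\varphi_0(u_0)\le e$ and $\varphi_1\ge0$ on $C$, we have $-17\le w(1)\le w(0)\le1$.

*Step 2: a partition of the family.* Perform a search with tolerance $\kappa^2$ at each level $c\in[-17,1]$ that is a multiple of $\kappa^2$. List the parameters returned, together with $0$ and $1$, in increasing order. For $c\in[w(1),w(0)]$, condition (3) gives $w(\hat t)\in[c,c+\kappa^2]$. Consequently, any two consecutive parameters $t<t'$ of the list satisfy
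$$w(t)-w(t')\le2\kappa^2.$$
Indeed, a larger gap would contain one of the intervals $[c,c+\kappa^2]$ in its interior.

By (8) and strong convexity,
$$w(t')+\tfrac12\|z_t-z_{t'}\|^2\le\Psi(z_t,t')\le w(t)-(t'-t).$$
Writing $q_t=\nabla Q_t(z_t)$, we deduce
$$\|z_t-z_{t'}\|\le2\kappa,\qquad t'-t\le2\kappa^2,\qquad\|q_t-q_{t'}\|\le2\kappa+4\kappa^2\le3\kappa.\tag{9}$$
The affine function
$$B_t(z)=F(z_t,\mu_t)+\langle q_t,z-z_t\rangle=\varphi_t(z_t)+Q_t(z)+\tfrac12\|z-z_t\|^2$$
lies below $F(\cdot,\mu_t)$ on $C$, by optimality of $z_t$. Its second expression gives
$$B_t(z_t)-B_{t'}(z_t)\le w(t)-w(t')+(t'-t)\big(H(z_t)-17\big)\le2\kappa^2.\tag{10}$$

*Step 3: tangents along the partition.* To each $t$ of the list we attach an $e$-tangent $(\mu_t,u,A)$ with
$$\|u-z_t\|\le\kappa,\qquad\|\nabla A-q_t\|\le\kappa.\tag{11}$$
For $0<t<1$, use Lemma 5 with $\xi=u_0$, $d=7$ and $\rho=\kappa$. Its tolerance equals $e$ by (6).

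For $t=i\in\{0,1\}$, keep the old tangent. It satisfies (11), because
$$e\ge\varphi_i(u_i)\ge\varphi_i(z_i)+\tfrac12\|u_i-z_i\|^2\ge\|u_i-z_i\|^2$$
and $q_i-\gamma_i=u_i-z_i$.

The value $F(u,\mu_t)$ is nonnegative for the first tangent of the list and nonpositive for the last. So there are consecutive $t<t'$ whose tangents $(\mu_t,u,A)$ and $(\mu_{t'},u',A')$ satisfy $F(u,\mu_t)\ge0\ge F(u',\mu_{t'})$.

*Step 4: this pair is the new bracket.* By (9) and (11),
$$\|u-u'\|\le4\kappa=1/8,\qquad\|\nabla A-\nabla A'\|\le5\kappa\le1/2.$$
Next, use $A(z_t)\le B_t(z_t)$, inequality (10), and $B_{t'}(u')\le A'(u')+e$. They give, in turn,
$$A(u)-B_t(u)\le\kappa^2,\qquad B_t(u)-B_{t'}(u)\le5\kappa^2,\qquad B_{t'}(u)-A'(u)\le e+4\kappa^2.$$
Hence $A(u)-A'(u)\le11\kappa^2\le1/16$. These are the conditions for a $(4,1/8)$-bracket.

Finally, $q_t=\gamma_0-(z_t-u_0)-t\nabla H$ is within $9$ of $\gamma_0$ for every $t$. The bound on the new slopes follows from (11). The list has $O(1)$ elements, so the cost is as stated. □

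## 6. The bracketing algorithm and its complexity

---
**Algorithm 1.** Bracketing method for GFP.

0. Choose a power of two $M\ge1$. Compute a $(\sigma_0,r_0)$-bracket by Proposition 4, and let $k=0$.
1. If $\sigma_k=L$, stop and return $y=u_1$.
2. Replace the bracket by the one given by Proposition 5, set $k=k+1$ and return to 1.

---

**Theorem 1.** *Under Assumption 1, Algorithm 1 uses $O(M\sqrt{\log2M})$ calls and returns $y\in X$ such that*
$$F(z,\lambda(y))\ge-24000\,\frac{LR^2}{M^5}-700\,\frac{LR}{M^2}\,\|z-y\|\qquad\text{for all }z\in C.\tag{12}$$
*In particular, for $0<\varepsilon\le LR^2$ and $K=(LR^2/\varepsilon)^{1/4}$, a feasible point with $\theta(y)\le\varepsilon$ is found with $O(K\sqrt{\log2K})$ calls.*

*Proof.* By Propositions 3–5, stage $k$ uses $O(2^{-k}M\sqrt{\log2M})$ calls. Summing over $k$ gives the first assertion.

The last bracket has $\sigma=L$ and $r=32R/M^3$. Since $\sigma_kr_k=2^{-k}\cdot32\sigma_0R$, its second slope satisfies
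$$\|\gamma_1\|\le4\sigma_0R+10\sum_{k\ge0}\sigma_kr_k+32\sigma_0R\le700\,LR/M^2.$$
From $F(y,\mu_1)\le0$ we get $y\in X$ and $\lambda(y)\le\mu_1$. Hence $F(\cdot,\lambda(y))\ge F(\cdot,\mu_1)\ge A_1$ on $C$.

On the other hand, $F(u_0,\mu_0)\ge0$ gives $A_0(u_0)\ge-e$. The bracket conditions then yield
$$A_1(y)\ge A_1(u_0)-\|\gamma_1\|r\ge-e-Lr^2-\|\gamma_1\|r\ge-24000\,LR^2/M^5.$$
This proves (12). Lemma 1 gives $\theta(y)\le538000\,LR^2/M^4\le30^4LR^2/M^4$. It remains to choose $M$ with $30K\le M<60K$. □

**Remark 1.** Let $C=\mathbb R^n$. By the dual form of $\theta$ in [5, Sect. 6.2], the inequality $\theta(y)\le\varepsilon$ provides nonnegative multipliers $\alpha_i,\beta_j$ of sum one such that, at $y$,
$$\frac1{2L}\Big\|\sum_i\alpha_i(\nabla f_i-\lambda\nabla g_i)+\sum_j\beta_j\nabla h_j\Big\|^2+\sum_i\alpha_i(\lambda g_i-f_i)+\sum_j\beta_j|h_j|\le\varepsilon.$$
So Theorem 1 finds exactly feasible approximate Fritz John points. The exponent is the one needed to make the gradient of a single convex function small.

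The factor $\sqrt{\log2M}$ comes only from the searches. It disappears in the following situation.

**Theorem 2.** *In addition to Assumption 1, suppose that $J=\emptyset$ and that $0<g_-\le g_i\le\Delta$ on $C$ for all $i$, with $g_-$ and $\Delta$ known. Put $\chi=\Delta/g_-$. Then a point satisfying (12) can be found with $O(M\log2\chi)$ calls. Hence $\theta(y)\le\varepsilon\le LR^2$ is reached with $O(K\log2\chi)$ calls. For fixed $\chi$, this order is optimal among deterministic methods in high dimension.*

*Proof.* We use the second assertion of Proposition 3 for all searches.

Consider first Proposition 5, in the units of its proof. Since $J=\emptyset$,
$$g_-(\mu_1-\mu_0)\le F(u_0,\mu_0)-F(u_0,\mu_1)\le A_0(u_0)+e-A_1(u_0)\le2.$$
The same chain shows that $H(u_0)\ge-e$, so $|H|\le16$ on $D$. Thus $\Psi(z,\cdot)$ is $(2\chi+33)$-Lipschitz on $[0,1]$, and stage $k$ uses $O(2^{-k}M\log2\chi)$ calls.

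Before applying Proposition 4, we shorten $\Lambda$ by a standard inexact bisection, with $D$, $E$ and $w$ as in its proof. We maintain an interval containing $\bar\lambda$ and a point of $D$ at which $F\le0$ for the upper endpoint. Let $l$ be the length of the interval, $\mu$ its midpoint, and $a=g_-l/4$. Compute $x\in D$ and a number $V$ with
$$F(x,\mu)\le V\le w(\mu)+a.$$
If $a\ge2LR^2$, minimizing $\ell_{x^0}(\cdot,\mu)+\frac L2\|\cdot-x^0\|^2$ on $D$ does this, by (1), using only the call at $x^0$. Otherwise Lemma 2 does it with $O(\sqrt{LR^2/a})$ calls.

If $V\le a$, then $F(x,\mu+l/4)\le0$, and $\mu+l/4$ becomes the upper endpoint. If $V>a$, then $w(\mu)>0$, and $\mu$ becomes the lower endpoint. We stop when $g_-l\le E$. Each step multiplies $l$ by at most $3/4$, so the total cost is $O(\sqrt{LR^2/E})=O(M)$.

The proof of Proposition 4 applies to the shortened interval. There $\Delta l/E\le\chi$, so its two searches use $O(M\log2\chi)$ calls. The rest is as in Theorem 1, and optimality follows from Proposition 2. □

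## 7. Conclusion

### 7.1. Summary of main results

Under Assumption 1, the stopping test of [5] can be passed with $O(K\sqrt{\log2K})$ calls, where $K=(LR^2/\varepsilon)^{1/4}$. The size of the denominators, which can slow the method of [5] without limit, plays no role in this bound. Neither does a constraint qualification. Without functional constraints and with denominators of bounded ratio, the deterministic complexity in high dimension is exactly of order $K$.

### 7.2. Comments and limitations

In the general case, a factor $\sqrt{\log2K}$ separates Theorem 1 from Proposition 2, and we do not decide here whether it is necessary. The results count evaluations of the data, not arithmetic operations. The absolute constants are large, and no numerical tests have been made. Unlike the method of [5], Algorithm 1 may evaluate the data at points of $C$ that violate the functional constraints, although its output is feasible.
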